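# The Price of Splitting Regression Data

Claude

*Autonomous unpublished manuscript*

The loss of predictive ability caused by reserving observations for validation is studied for normal linear models with known variance and $p$ regressors. The price of a split is the largest increase in risk that a procedure can suffer when it is replaced by its best imitation based on the estimation data. For any splits under which least squares loses only a vanishing fraction of its efficiency, this price is shown, as $p\to\infty$, to be an explicit function of one determinant. The relative price is asymptotically at least the ability of the validation residuals to detect a poor fit, with equality for matched splits that reserve a vanishing fraction of the data. Nearly collinear designs are constructed on which best subset regression of a given size pays the worst-case price to within a constant, and selection by $C_p$ pays it to within logarithmic factors.

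KEY WORDS: Data splitting; D-optimality; Matched split; Subset selection; Diminishing returns.

## 1. INTRODUCTION

Observations set aside for validation cannot be used to build the model. Picard and Cook (1984, Sec. 2.3) argued that this usually matters little. They showed that, for least squares on a fixed subset, replication affects only a variance term that is inversely proportional to the sample size. They expected similar behavior under model selection, although they gave no proof. They also recommended matched splits, in which both parts have the same second moments, as a compromise between prediction and validation.

This article determines how far these two claims extend. With $n$ observations and $p$ regressors, least squares hardly notices the removal of $o(n)$ well-chosen observations. The guarantee available for all procedures covers only $o(n/\sqrt p)$ observations. The main result gives the price for arbitrary splits, including those that reserve fewer than $p$ observations and therefore cannot be matched.

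Section 2 defines the price and reviews earlier work. Section 3 gives upper and lower bounds, and Section 4 compares the price with what validation provides in return. Section 5 contains examples, including the construction for subset selection. Section 6 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. MOTIVATION AND BACKGROUND

### 2.1 Measuring the Price

Throughout, the model is

$$\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(0,\sigma^2I),\tag{2.1}$$

where $\mathbf X$ is $n\times p$ of rank $p\ge3$ and $\sigma^2$ is known. The rows are divided, without reference to $\mathbf Y$, into an estimation matrix $\mathbf E$ of rank $p$ and a validation matrix $\mathbf V$ with $n_v$ rows. The integrated mean squared error (IMSE) of prediction over the design points is $\sigma^2\{1+\rho(\hat\beta,\beta)/n\}$, where

$$\rho(\hat\beta,\beta)=\mathbb E\,|\mathbf X(\hat\beta-\beta)|^2/\sigma^2 .$$

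Least squares on the full model has risk $\rho=p$.

A procedure might deteriorate on fewer data merely because it needs retuning. To exclude this, allow it to be replaced by any estimator $\tilde\beta$ computed from the estimation data. For $\hat\beta$ of finite risk, define

$$\Delta(\hat\beta)=\inf_{\tilde\beta}\,\sup_\beta\,\{\rho(\tilde\beta,\beta)-\rho(\hat\beta,\beta)\},\qquad \Delta=\sup_{\hat\beta}\Delta(\hat\beta).\tag{2.2}$$

We call $\Delta$ the *price* of the split. In units of IMSE it is $\sigma^2\Delta/n$. Put

$$A=(\mathbf X^T\mathbf X)^{-1/2}\,\mathbf E^T\mathbf E\,(\mathbf X^T\mathbf X)^{-1/2},\qquad B=I-A,$$

$$W=\operatorname{tr}A^{-1}-p,\qquad D=\log\frac{\det\mathbf X^T\mathbf X}{\det\mathbf E^T\mathbf E}.\tag{2.3}$$

Then $\operatorname{tr}B\le D\le W$. Least squares on the estimation data has risk $p+W$. Thus $W$ is what least squares pays, and $\Delta\le p+W$ always. A split is *matched* if $B=\varepsilon I$ with $\varepsilon=n_v/n$.

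### 2.2 Earlier Work

The scale $n/\sqrt p$ is familiar when all directions lose the same fraction of information. Le Cam (1974) studied the value of additional observations, and Swensen (1980) computed deficiencies between linear normal experiments. Axelrod et al. (2020) showed that a normal sample can be convincingly enlarged by a number of points of order $n/\sqrt p$.

For squared error, the closest work is that of Dytso et al. (2016). Using a change of measure, they limited how quickly a Bayes risk can fall as a scalar signal-to-noise ratio increases, and obtained a transition region of order $p^{-1/2}$. Abrupt falls are known for good codes (see Reeves and Pfister 2019) and for sparse regression with random designs (Reeves, Xu, and Zadik 2019).

These results do not give the price of a general split. Section 5.1 exhibits splits that cost only $o(p)$, although the distributions of the two least squares estimators become mutually singular and the signal-to-noise ratio is halved in some directions. Our upper bound therefore takes a different route, through the information that the validation data add to the posterior. Our lower bound uses the random constellations of Poltyrev (1994), whose error probabilities were refined by Ingber, Zamir, and Feder (2013).

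## 3. FORMAL RESULTS

Let $G(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function, and let

$$Q=\max_r\ \Pr\{r\le\chi^2_{p+2}\le r+D\}.$$

The letter $C$ denotes absolute constants.

*Theorem 1.* Under (2.1), every split satisfies

$$\Delta\le pQ+W+D+(\sqrt D+2)\sqrt{2p}+5p^{7/8}\min\{1,D^2/(4p)\},\tag{3.1}$$

$$\Delta\ge pQ+\max\{Q,\tfrac12\}\,W-C(p+W)/\sqrt p.\tag{3.2}$$

Consequently, the following hold along any sequence of designs and splits with $p\to\infty$.

(a) If $W=o(p)$, then

$$\Delta/p=G\big(D/\sqrt{8p}\big)+o(1).\tag{3.3}$$

(b) If $D\to\infty$, all limit points of

$$\frac{\Delta}{W+p\,G(D/\sqrt{8p})}\tag{3.4}$$

lie in $[\frac12,1]$. If also $\sqrt p\,\lambda_{\min}(A)\to\infty$, the ratio tends to 1.

Two consequences deserve mention. First, (3.3) involves $A$ only through its determinant. It makes no difference whether a little information is withdrawn from every direction or a great deal from a few. Among splits of a given size with $W=o(p)$, the relative price is asymptotically minimized by choosing the estimation set according to the D-criterion.

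Second, the least squares calculation can understate the price by an unbounded factor. If $\lambda_{\min}(A)\to1$ and $1\ll D\ll\sqrt p$, then $W\sim D$, and (3.4) gives

$$\Delta\sim W\sqrt{p/(4\pi)}.$$

## 4. CHOOSING THE SPLIT

Theorem 1 yields a rule for the number of observations that can safely be reserved.

*Corollary.* (a) For every design with $p\le n/4$ and every $n_v\le n/4$, some split has

$$\Delta/p\le C\,(n_v\sqrt p/n+p^{-1/8}).$$

(b) If all leverages are equal, every split has $\Delta/p\ge G\big((n_v/n)\sqrt{p/8}\big)-o(1)$ as $p\to\infty$.

It remains to ask whether a cheap split is of any use. Condition on a fit $\tilde\beta$ obtained from the estimation data. Write $\mathbf r_v=\mathbf Y_V-\mathbf V\tilde\beta$ for the validation residuals and $\delta=(\mathbf X^T\mathbf X)^{1/2}(\beta-\tilde\beta)/\sigma$ for the error of the fit. A modest goal is to distinguish a perfect fit from one that is no better than full least squares. Define the *resolution* of the split by

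$$\Pi=\sup_\psi\Big\{\inf_{|\delta|^2\ge p}\mathbb E_\delta\,\psi(\mathbf r_v)-\mathbb E_0\,\psi(\mathbf r_v)\Big\},\tag{4.1}$$

where $\psi$ ranges over all tests. These include the tests based on the quadratic forms of Picard and Cook. Let $\bar b$ and $b_h$ be the arithmetic and harmonic means of the eigenvalues of $B$, with $b_h=0$ if $B$ is singular.

*Theorem 2.* Along any sequence of designs and splits with $p\to\infty$,

$$\Pi-o(1)\ \le\ G\big(b_h\sqrt{p/8}\big)\ \le\ G\big(\bar b\sqrt{p/8}\big)\ \le\ \Delta/p+o(1).\tag{4.2}$$

For matched splits with $\varepsilon\to0$, both $\Pi$ and $\Delta/p$ equal $G(\varepsilon\sqrt{p/8})+o(1)$.

Thus no split has both negligible relative price and informative residuals. Small matched splits pay the least possible price for their resolution. Conversely, if $\Pi$ stays away from 0 and 1 and $\Delta/p-\Pi\to0$, then (4.2) forces $b_h/\bar b\to1$, so the split is matched in an average sense. This gives a precise form to the balance that Picard and Cook attributed to matching.

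## 5. EXAMPLES

### 5.1 A Duplicated Design

Let $\mathbf X$ consist of two copies of $I_p$, and reserve $n_v=o(p)$ rows of one copy. Then $A$ has $n_v$ eigenvalues equal to $\frac12$ and the rest equal to 1, so that $W=n_v$ and $D=n_v\log2$.

The total variation distance between the laws of the two least squares estimators tends to 1 as soon as $n_v\to\infty$. Nevertheless, by (3.3), every procedure can be imitated with a vanishing increase in IMSE if $n_v=o(\sqrt p)$. When $n_v\sim x\sqrt p$, the price in IMSE tends to

$$\tfrac12\sigma^2\,G\big(x\log2/\sqrt8\big).$$

Reserving a large multiple of $\sqrt n$ observations can therefore cost nearly $\sigma^2/2$, while the cost to least squares tends to zero.

### 5.2 Subset Selection

The procedure used to prove (3.2) searches an artificial list of models. The next result shows that standard procedures can be nearly as sensitive. Let $\mathbf X$ consist of $k$ replicates of a nonsingular $p\times p$ matrix $\mathbf X_0$, and reserve a fraction $\varepsilon$ of the replicates. This split is exactly matched. Selection by $C_p$ (Mallows 1973) means least squares on a subset $S$ minimizing $\mathrm{RSS}_S/\sigma^2+2|S|$.

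*Theorem 3.* There are constants $c,C>0$ for which each of the following holds for infinitely many $p$.

(a) For some $\mathbf X_0$ and some subset size, least squares on the best-fitting subset of that size has $\Delta(\hat\beta)\ge cp$ whenever $\varepsilon\ge C/\sqrt p$.

(b) For some $\mathbf X_0$, selection by $C_p$ has $\Delta(\hat\beta)\ge cp/\log p$ whenever $\varepsilon\ge C(\log p)/\sqrt p$.

At these thresholds, least squares pays only $O(\sqrt p)$ and $O(\sqrt p\log p)$, respectively. By Theorem 1, both the threshold and the price in (a) have the best possible order. Because of the infimum in (2.2), no other analysis of the estimation data can avoid the loss.

The construction makes subset selection decode an error-correcting code. Natarajan (1995) encoded combinatorial problems in subset selection, and Joseph and Barron (2012) used least squares with prescribed coefficients as a decoder. Here the coefficients are unrestricted and the design has full rank. In (b) the penalty is also only 2, so the design itself must prevent overfitting.

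## 6. CONCLUDING REMARKS

The price concerns the reducible part of the IMSE. If $p+W$ is small relative to $n$, then $\sigma^2$ dominates that part, as Picard and Cook observed. What fails under selection is the gradual dependence of the reducible part on sample size.

Theorem 2 applies to assessments computed from $\mathbf r_v$ alone, and this restriction matters. Consider a matched split with $\varepsilon\le\frac12$, in the coordinates $\theta=(\mathbf X^T\mathbf X)^{1/2}\beta/\sigma$. Let $T_E$ and $T_V$ be the least squares estimators from the two parts. In the spirit of the coupled bootstrap (Oliveira, Lei, and Tibshirani 2024), estimate $|\tilde\theta-\theta|^2$ by

$$|\tilde\theta-T_V|^2-|T_E-T_V|^2+p/(1-\varepsilon).$$

The error is $2(\tilde\theta-T_E)^T(\theta-T_V)+p/(1-\varepsilon)-|T_E-\theta|^2$. Its mean square is $O(p/\varepsilon)$ whenever $\tilde\theta$ has risk $O(p)$. For $1/p\ll\varepsilon\ll1/\sqrt p$, both the price and the assessment error are then $o(p)$. In this range, reusing the estimation data achieves what no function of the validation residuals can.

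All results assume normal errors with known variance. The imitation guaranteed by (3.1) is not explicit, and the designs of Theorem 3 are severely collinear. We do not know whether the logarithms in Theorem 3(b) can be removed.

## APPENDIX

Symbols introduced after Section A.1 are local to their subsection unless stated otherwise.

### A.1 Reduction to Bayes Risks

In the coordinates $\theta$, the least squares estimators from all the data and from the estimation data are

$$T=\theta+Z,\qquad T_E=\theta+\xi,\qquad \xi=Z+\zeta,$$

where $Z\sim N(0,I)$ and $\zeta\sim N(0,A^{-1}-I)$ are independent. The loss is squared distance. By the Rao–Blackwell theorem, only functions of $T$ and of $T_E$ need be considered. Put $R=|Z|^2$ and $R_E=\xi^TA\xi$, and let $M(\pi)$ and $M_E(\pi)$ be the two Bayes risks under a prior $\pi$. Averaging (2.2) gives

$$\Delta(\hat\beta)\ge M_E(\pi)-\int\rho(\hat\beta,\cdot)\,d\pi.\tag{A.1}$$

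*Lemma 1.* $\Delta=\sup_\pi\{M_E(\pi)-M(\pi)\}$, where $\pi$ ranges over finitely supported priors.

*Proof.* This is the usual minimax argument. Call the supremum $\Delta^*$. Applying (A.1) to Bayes estimators gives $\Delta\ge\Delta^*$.

Now fix an estimator with finite risk $\rho(\theta)$, and fix $\eta>0$. Let $\mathcal K_\theta$ be the set of functions of $T_E$ that are square integrable under $\theta=0$ and have risk at most $\rho(\theta)+\Delta^*+\eta$ at $\theta$. Each $\mathcal K_\theta$ is convex and, by Fatou's lemma, closed. It is therefore weakly closed, and $\mathcal K_0$ is weakly compact.

Suppose finitely many of these sets, including $\mathcal K_0$, had empty intersection. The vectors dominating an attainable risk vector at those points form a convex set. Separating it from the open orthant below $(\rho(\theta)+\Delta^*+\eta)$ gives a prior with $M_E\ge\int\rho\,d\pi+\Delta^*+\eta$. This contradicts the definition of $\Delta^*$. Hence all the $\mathcal K_\theta$ have a common member. ∎

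If $D=0$, then $A=I$ and $\Delta=0$, so assume $D>0$. Let $f_p$ be the $\chi^2_p$ density, and recall that $\max f_p\le C/\sqrt p$. The function $g(r)=rf_p(r)=pf_{p+2}(r)$ has derivative $(p-r)f_p(r)/2$. The interval $J=[r_1,r_2]$ that attains $Q$ thus satisfies

$$r_1<p<r_2=r_1+D,\qquad g(r_1)=g(r_2)=:g_0.$$

### A.2 Proof of (3.1)

Fix a finitely supported prior. Write $u=\mathbb E(\theta\mid T)-\theta$ and $m=\mathbb E(Z\mid T)$, so that $Z=m+u$. Define $u_E$ and $m_E$ from $T_E$ in the same way, so that $\xi=m_E+u_E$.

*Lemma 2.* Both $\mathbb E|m^Tu|$ and $\mathbb E|m_E^TAu_E|$ are at most $2p^{7/8}$.

*Proof.* Let $K=\operatorname{cov}(\theta\mid T)$, which is the Jacobian of $u$ with respect to $Z$. Gaussian integration by parts and $\mathbb E(u\mid T)=0$ give

$$\mathbb E(R-p)|u|^2=2\,\mathbb E\,Z^TKu=2\,\mathbb E\operatorname{tr}K^2.$$

By Jensen's inequality, $\mathbb E|m|^4\le3p^2$ and $\mathbb E|u|^4\le48p^2$. Hence $\mathbb E\operatorname{tr}K^2\le5p^{3/2}$, and

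$$\mathbb E(m^Tu)^2=\mathbb E\,m^TKm\le(\mathbb E|m|^4\;\mathbb E\operatorname{tr}K^2)^{1/2}\le4p^{7/4}.$$

The second bound is the first applied to $A^{1/2}T_E$. ∎

*The information gain.* Let

$$\iota=\log\pi(\theta\mid T)-\log\pi(\theta\mid T_E).$$

Since the posterior given $(T,T_E)$ is $\pi(\cdot\mid T)$, we have $\mathbb Ee^{-\iota}=1$. If $q$ and $q_E$ are the marginal densities of $T$ and $T_E$, Bayes's formula gives

$$\iota=\tfrac12D+\tfrac12(R_E-R)+\kappa,\qquad \kappa=\log\frac{q_E(T_E)}{q(T)}.\tag{A.2}$$

Here $\mathbb Ee^\kappa=\mathbb E\int q_E(t+\zeta)\,dt=1$. Also, $R$ and $R_E$ are $\chi^2_p$ variables with covariance $2\operatorname{tr}A$. Since $x_+^2\le e^x$, it follows that

$$\mathbb E(-\iota)_+^2\le1,\qquad \mathbb E\kappa_+^2\le1,\qquad \tfrac14\mathbb E(R_E-R)^2=\operatorname{tr}B\le\min(D,p).\tag{A.3}$$

*Its radial derivative.* Holding $\theta$ and $\zeta$ fixed, set

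$$S=Z^T\nabla_Z\,\iota=Z^TAu_E-Z^Tu.$$

We have $\mathbb E\,Z^Tu=M$. Because $\mathbb E(Z\mid\theta,\xi)=A\xi$, we also have $\mathbb E\,Z^TAu_E=\mathbb E\,u_E^TA^2u_E$. As $\mathbb E\,u_Eu_E^T\preceq A^{-1}$,

$$M_E-M=\mathbb ES+\mathbb E\,u_E^T(I-A^2)u_E\le\mathbb ES+\operatorname{tr}(A^{-1}-A)\le\mathbb ES+W+D.\tag{A.4}$$

Next,

$$Z^TAu_E\le\tfrac12(R+u_E^TAu_E),\qquad u_E^TAu_E\le R_E-2m_E^TAu_E,\qquad Z^Tu\ge m^Tu.$$

With Lemma 2 and (A.3), these give

$$S\le R+e,\qquad e=\tfrac12(R_E-R)-m_E^TAu_E-m^Tu,\qquad \mathbb E|e|\le5p^{7/8}.\tag{A.5}$$

*Combining the bounds.* Let $w=g_0/g$ on $J$ and $w=1$ elsewhere. Then

$$0\le1-w\le\log\frac{g(p)}{g(r_2)}=\int_p^{r_2}\frac{r-p}{2r}\,dr\le\frac{D^2}{4p}.$$

On $J$ we have $(r-p)w-2rw'=0$. Integration by parts therefore yields

$$\mathbb E\,w(R)S=\mathbb E\,\iota\,\{(R-p)w(R)-2Rw'(R)\}=\mathbb E\,[\iota\,(R-p);\,R\notin J].$$

Use (A.2) when $R>r_2$, and use $\iota\,(R-p)\le(-\iota)_+|R-p|$ when $R<r_1$. Since $\mathbb E[R-p;R>r_2]=2g_0$, the Cauchy–Schwarz inequality and (A.3) give

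$$\mathbb E\,w(R)S\le g_0D+(\sqrt D+2)\sqrt{2p}.$$

On the other hand, $\mathbb E\{1-w(R)\}R=\int_J(g-g_0)=pQ-g_0D$. By (A.5),

$$\mathbb E\{1-w(R)\}S\le pQ-g_0D+5p^{7/8}\min\{1,D^2/(4p)\}.$$

Adding the last two displays and applying (A.4) and Lemma 1 proves (3.1).

### A.3 Proof of (3.2)

Let $\lambda=(2\pi)^{-p/2}e^{-r_2/2}$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from a cube $\Omega$ of volume $N/\lambda$, and let $\pi$ be uniform on these points. We bound the two Bayes risks averaged over the draw.

*All the data.* Estimate $\theta$ by the point nearest to $T$ if it lies within distance $\sqrt{r_2}$, and by $T$ otherwise. Given $\theta$ and $Z$, the probability that a false point lies within that distance is at most $\lambda$ times the volume of the ball. This product equals $2f_{p+2}(r_2)\le C/\sqrt p$. When there is no such point, the loss is $R\,1\{R>r_2\}$, and the loss never exceeds $4R$. Hence

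$$\mathbb EM\le p\Pr\{\chi^2_{p+2}>r_2\}+C\sqrt p.\tag{A.6}$$

*The estimation data.* Let $F=\{x:r_1\le x^TAx\le r_3\}$, with $r_3$ large. The density of $\xi$, restricted to $F$, is

$$\psi(x)=\lambda e^{-(x^TAx-r_1)/2}\,1_F(x).$$

Spherical symmetry of $A^{1/2}\xi$ gives, for bounded $h$,

$$\mathbb E\,|\xi|^2h(R_E)=(p+W)\,\mathbb E\,h(\chi^2_{p+2}).\tag{A.7}$$

Put $s(t)=\sum_j\psi(t-\theta_j)$ and $v(t)=\sum_j(t-\theta_j)\psi(t-\theta_j)$. Given $T_E=t$ and $\xi\in F$, the mean of $\xi$ is $v/s$. Revealing whether $\xi\in F$ cannot increase the Bayes risk, so

$$M_E\ge\mathbb E[|\xi|^2;\xi\in F]-\frac1N\int\frac{|v(t)|^2}{s(t)}\,dt,\tag{A.8}$$

with $0/0=0$.

Suppose $t+F\subset\Omega$, which implies $t\in\Omega$. Reflecting any one $\theta_j$ about $t$ whenever it lies in $t+F$ preserves its law and the value of $s(t)$. The cross terms in $|v|^2/s$ thus have mean zero, and

$$\mathbb E\frac{|v(t)|^2}{s(t)}=\lambda\int_F|x|^2\psi(x)\,\mathbb E\frac{\psi(x)}{\psi(x)+s_-}\,dx,$$

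where $s_-$ is the sum defining $s(t)$ with one point omitted.

Since $r_1<p$, the mean of $s_-$ is at least $\lambda/C$ for large $N$ and $r_3$. Its variance is at most $\lambda\int\psi^2\le2\lambda^2\max f_p$. By Chebyshev's inequality, the inner expectation is at most $C\psi(x)/\lambda+C/\sqrt p$. By (A.7), these values of $t$ contribute at most $C(p+W)/\sqrt p$ to the last term of (A.8).

Every other $t$ at which $s$ can be nonzero lies within a fixed distance of the boundary of $\Omega$, in a set of volume $o(N)$. There the Cauchy–Schwarz inequality gives $\mathbb E|v|^2/s\le\lambda(p+W)$. Let $N\to\infty$ and then $r_3\to\infty$. Lemma 1 and (A.6)–(A.8) give

$$\Delta\ge pQ+W\Pr\{\chi^2_{p+2}>r_1\}-C(p+W)/\sqrt p.$$

The probability is at least $Q$. It is also at least $\frac12$, because the median of $\chi^2_{p+2}$ exceeds its mode $p$. This proves (3.2).

### A.4 Asymptotic Statements, the Corollary, and Theorem 2

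The standardized chi-squared density converges uniformly to the normal density. Hence $Q/G(D/\sqrt{8p})\to1$ uniformly in $D>0$. Theorem 1(a) follows because $D\le W$.

For Theorem 1(b), pass to subsequences. If $D/\sqrt p\to\infty$, then $Q\to1$, and (3.2) together with $\Delta\le p+W$ gives $\Delta\sim p+W$. If $D=O(\sqrt p)$, then $pQ$ is of order $D\sqrt p$, and all remainders in (3.1) and (3.2) are $o(pQ+W)$. In that case the eigenvalue condition also gives $W\le D/\lambda_{\min}(A)=o(pQ)$.

We record for later use that (3.2) and $D\ge\operatorname{tr}B$ imply

$$\Delta/p\ge G\big(\bar b\sqrt{p/8}\big)-o(1).\tag{A.9}$$

*Proof of the Corollary.* Part (b) follows from (A.9), since equal leverages give $\bar b=n_v/n$.

For (a), normalize so that $\mathbf X^T\mathbf X=I$, and remove rows one at a time. Suppose $m\ge3n/4$ rows $x_i$ remain, with cross-product matrix $A$. The numbers $h_i=x_i^TA^{-1}x_i$ sum to $p$, and the numbers $k_i=x_i^TA^{-2}x_i$ sum to $\operatorname{tr}A^{-1}$. Some row therefore has both $h_i\le2p/m\le\frac23$ and $k_i\le2\operatorname{tr}A^{-1}/m$. Removing it multiplies $\det A$ by $1-h_i$ and adds $k_i/(1-h_i)$ to $\operatorname{tr}A^{-1}$. After $n_v$ steps, $D\le W\le Cpn_v/n$. Now apply (3.1) with $Q\le CD/\sqrt p$. ∎

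*Proof of Theorem 2.* The last inequality in (4.2) is (A.9), and the middle one is immediate. If $B$ is singular, then $\Pi=0$. Otherwise rotate so that $B=\operatorname{diag}(b_i)$. The residuals reduce by sufficiency to $U\sim N(B^{1/2}\delta,I)$.

For the first inequality we may assume that $b_h\sqrt p\to a<\infty$. Use the standard random-sign prior (Ingster and Suslina 2003), here with $\delta_i=\pm(b_h/b_i)^{1/2}$. Then $|\delta|^2=p$. Under $\delta=0$, the log likelihood ratio of the mixture is

$$\sum_i\{\log\cosh(\sqrt{b_h}\,U_i)-b_h/2\}=\frac{b_h}2\sum_i(U_i^2-1)-\frac{b_h^2}{12}\sum_iU_i^4+o_P(1).$$

This converges in law to $N(-a^2/4,a^2/2)$. The total variation distance therefore tends to $G(a/\sqrt8)$, and it bounds $\Pi$.

For a matched split, $|U|^2$ is noncentral $\chi^2_p$ with noncentrality at least $\varepsilon p$ under the alternative. Rejecting when $|U|^2>p+\varepsilon p/2$ gives $\Pi\ge G(\varepsilon\sqrt{p/8})-o(1)$. Finally, $D\sim W\sim\varepsilon p$, so (3.3) gives the stated value of $\Delta/p$. ∎

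### A.5 Designs That Encode Linear Equations

Consider hyperplanes $a_i^Tx=c_i$ in $\mathbb R^r$, for $i=1,\dots,p$. Repetitions are allowed, and the $a_i$ are assumed to span $\mathbb R^r$. For $U\subset\{1,\dots,p\}$, let $P_U$ be the intersection of the hyperplanes indexed by $U$, and let

$$\nu_U=|U|-\operatorname{rank}\{a_i:i\in U\}.$$

For replicates of a square matrix $\mathbf X_0$, we may take $\theta=\sqrt k\,\mathbf X_0\beta/\sigma$ after a rotation.

*Lemma 3.* There are nonsingular $p\times p$ matrices $\mathbf X_0(\eta)$ and vectors $\theta_\eta$ with the following property. Write $\theta-\theta_\eta=(x,y)\in\mathbb R^r\times\mathbb R^{p-r}$, and consider the model that omits the variables in $U$. If $P_U$ is empty, this model recedes to infinity as $\eta\downarrow0$. Otherwise it contains $P_U\times\{0\}$ and converges to the affine subspace

$$P_U\times\{y:y_1=\dots=y_{\nu_U}=0\}.$$

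*Proof.* Let $\Lambda$ have rows $a_i^T$. Let the rows of $N_U$ be a basis of the left null space of $\Lambda_U$. There are $\nu_U\le p-r$ of them. Choose a $p\times(p-r)$ matrix $\Gamma$ such that, for every $U$, the first $\nu_U$ columns of $N_U\Gamma_U$ form a nonsingular matrix. This only requires avoiding the zeros of finitely many nonzero polynomials. Set

$$\mathbf X_0(\eta)=\big(\Lambda,\ \Gamma\operatorname{diag}(\eta,\eta^2,\dots,\eta^{p-r})\big)^{-1},\qquad \theta_\eta=-\mathbf X_0(\eta)\,c.$$

The inverse exists by the condition for $U=\{1,\dots,p\}$.

The model is defined by $\Lambda_Ux+\Gamma_U\operatorname{diag}(\eta^j)\,y=c_U$. An equivalent system has two parts. The first retains the equations of a maximal independent set of the $a_i$, which read $a_i^Tx+O(\eta)y=c_i$. The second is obtained by multiplying by $N_U$, inverting the leading block, and dividing equation $j$ by $\eta^j$:

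$$y_j+O(\eta)y=\eta^{-j}c_j',\qquad j\le\nu_U.$$

Here $O(\eta)$ denotes a row vector, and $c'$ does not depend on $\eta$. Moreover, $c'=0$ exactly when $P_U$ is nonempty. The assertions follow. ∎

### A.6 Proof of Theorem 3

Let $K$ be a large constant and let $L\to\infty$. Take $s=1$ for part (a) and $s=\lceil100\log L\rceil$ for part (b). Put

$$t=K\sqrt{sL},\qquad \varepsilon=K^2\sqrt{s/L}.$$

Since $M_E$ increases with the reserved fraction, it suffices to bound the right side of (A.1) at this $\varepsilon$.

*The design.* Let $\mathcal I(\gamma)$ be the mutual information between a fair bit in $\{0,1\}$ and its observation in normal noise of variance $1/\gamma$. This function is concave, with $\mathcal I(1)<\log2$ and $\mathcal I'(1)>0$. Let $q$ be the smallest integer such that

$$h_0:=L\log2-q\log L\le L\,\mathcal I(1)-t.$$

We use a random parity-check code. Draw $b$ uniformly from $\{0,1\}^L$. Independently, draw a $q\times L$ matrix $H$ with independent entries uniform on $\{0,\dots,L-1\}$. Let $h=Hb\bmod L$. There are unique bits $d_{jl}$, for $0\le l<\lceil\log_2L\rceil$, such that

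$$(Hb)_j-L\sum_l2^ld_{jl}=h_j,\qquad j=1,\dots,q.\tag{A.10}$$

Set $x^*=(b,L^{-2}d)\in\mathbb R^r$, where $r=O(L)$.

Form $r+q$ groups of hyperplanes in $\mathbb R^r$. Each coordinate has a group consisting of the two hyperplanes on which its bit equals 0 or 1. Each equation of (A.10) has a group consisting of its one hyperplane. Repeat every hyperplane $s$ times and apply Lemma 3. Then $p=s(2r+q)$ is of order $sL$, and the construction depends only on $(H,h)$ and $\eta$.

The hyperplanes through $x^*$ form a set $U^*$ of size $s(r+q)$. Write $\nu^*=\nu_{U^*}$. In part (a), the prescribed subset size is $p-|U^*|$.

*The prior.* Let $\theta=\theta_\eta+(x^*,y^*)$. The first $\nu^*$ coordinates of $y^*$ are zero, and the remaining $f=p-r-\nu^*$ are independent $N(0,1/\varepsilon)$. For each $(H,h)$, the prior is the conditional law of $\theta$. All risks below are averaged over $(H,h)$.

Let $z$ be the first $L$ coordinates of $T-\theta_\eta$, so that $z\sim N(b,I)$. For $b'\in\{0,1\}^L$, define

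$$\ell(b')=\log\frac{e^{-|z-b'|^2/2}}{2^{-L}\sum_{b''}e^{-|z-b''|^2/2}}.$$

Then $\sum_{b'}e^{\ell(b')}=2^L$. At the true $b$, the variable $\ell(b)$ has mean $L\mathcal I(1)$ and variance $O(L)$.

*Risk from the estimation data.* Each of the $f$ normal coordinates has Bayes risk exactly 1. Thus $M_E=f+\mu$, where $\mu$ is the Bayes risk for $x^*$.

A fixed $b'\ne b$ satisfies $Hb'\equiv h\pmod L$ with probability $L^{-q}$. By Jensen's inequality, the conditional entropy of $b$ given $(z,H,h)$ is at most

$$\mathbb E\log(1+e^{h_0-\ell(b)})\le C\sqrt L.$$

Its entropy given $(H,h)$ is at least $h_0$. The conditional information about $x^*$ at precision 1 is therefore at least $h_0-C\sqrt L$. At precision $1-\varepsilon$, it is at most the sum of the coordinatewise informations, and hence at most $L\mathcal I(1-\varepsilon)+1$.

For a vector with finite second moments observed in white normal noise, the derivative of information with respect to precision is half the Bayes risk (Guo, Shamai, and Verdú 2005). Since that risk decreases with precision,

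$$\varepsilon\mu/2\ge L\{\mathcal I(1)-\mathcal I(1-\varepsilon)\}-t-C\sqrt L\ge\varepsilon L\,\mathcal I'(1)-t-C\sqrt L.$$

For large $K$ and every $\eta$, it follows that

$$M_E\ge f+L\,\mathcal I'(1).\tag{A.11}$$

*Risk of selection from all the data.* Both procedures minimize the squared distance from $T$ to the model, minus $2|U|$. In (a), the minimum is restricted to $|U|=|U^*|$. The loss is at most $(2|Z|+|y^*|)^2$ in (a) and at most $(|Z|+\sqrt{2p})^2$ in (b).

By Lemma 3 and the reverse Fatou lemma, the upper limit of the risk as $\eta\downarrow0$ is at most the risk of selection among the limiting models, with ties resolved unfavorably. For those models the loss is at most $4R+4p$ in both cases.

Except with probability $C/(K^2s)+O(1/L)$, the following three statements hold.

1. $Z_i^2\le6\log L$ for all $i\le r$.
2. For every $m\le\nu^*$, the last $m$ of the observed coordinates $y_1,\dots,y_{\nu^*}$ have sum of squares at most $3m/2+8\log L$.
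3. $\ell(b)\ge L\mathcal I(1)-t/2$.

The first follows from a union bound and the third from Chebyshev's inequality. The second follows from the maximal inequality for supermartingales, because $\mathbb E\exp\{(\chi_1^2-\frac32)/8\}<1$.

Assume these statements, and let $U$ be selected, so that $P_U$ is nonempty. Let $\mathcal J$ be the set of groups with no member in $U$. Put $j=|\mathcal J|$ and $e=|U^*|-|U|$. Each group contributes at most $s$ members, so $e\ge sj$. The normals in $U$ have rank at least $r-j$, so $0\le\nu^*-\nu_U\le e$. Define $b'_i$ to be the value that $U$ prescribes for bit $i$, and set $b'_i=b_i$ if it prescribes none.

Compare $U$ with $U^*$. By statement 1, the squared distance in the $x$ coordinates increases by at least

$$2\{\ell(b)-\ell(b')\}-6j\log L-1.$$

The final 1 covers changes in the digits $d$, which are scaled by $L^{-2}$. By statement 2, the squared distance in the $y$ coordinates decreases by at most $3e/2+8\log L$. The penalty increases by $2e$. In (b) we have $e\ge100j\log L$, and in (a) we have $e=j=0$. In either case, selection of $U$ implies

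$$2\{\ell(b)-\ell(b')\}+e/4+19j\log L\le9\log L.\tag{A.12}$$

Suppose $b'=b$. Then $j=0$ and $e\le36\log L$. Uniqueness of the digits gives $P_U=\{x^*\}$. The loss is then at most the sum of squared errors in the $f$ normal coordinates, plus $62\log L$.

To bound the probability that $b'\ne b$, condition on $b$ and $Z$, and fix a possible pair $(b',\mathcal J)$. Subtract (A.10) from the equations satisfied by a point of $P_U$. This shows that $H(b'-b)$ is congruent modulo $L$ to an integer vector in a real subspace of dimension at most $j$. The subspace is spanned by the columns of $H$ belonging to unprescribed bits of $b$, together with the unit vectors of equations that are omitted or contain an unprescribed digit.

The integer points of this subspace form a lattice of rank at most $j$, so they occupy at most $L^j$ residue classes. The vector $b'-b$ has an entry $\pm1$ at a prescribed bit. Hence $H(b'-b)$ is uniform modulo $L$, independently of the subspace. The pair is therefore feasible with probability at most $L^{j-q}$.

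By (A.12) and statement 3, only vectors with

$$\ell(b')\ge\tau_j:=L\mathcal I(1)-t/2+(9.5j-4.5)\log L$$

can occur. There are at most $2^Le^{-\tau_j}$ of these, and at most $L^{2j}$ choices of $\mathcal J$. The total probability is at most

$$\sum_{j\ge0}L^{3j}e^{h_0-\tau_j}\le2L^{4.5}e^{-t/2}.$$

All exceptional events together thus have probability $\alpha\le C/(K^2s)+O(1/L)$. They contribute at most $8p\alpha+4\sqrt{2p}$ to the risk. The limiting risk of selection is consequently at most

$$f+CL/K^2+o(L).\tag{A.13}$$

Choose $K$ large, then $L$ large, and then $\eta$ small. By (A.11) and (A.13), some $(H,h)$ makes the right side of (A.1) at least $L\mathcal I'(1)/2$. Since $L$ is of order $p/s$ and $\varepsilon$ is of order $s/\sqrt p$, both parts of Theorem 3 follow. ∎
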